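# CHAOS AND TRAPS IN THE ELEVATOR METHOD ON CLOSED CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The elevator predictor-corrector follows a curve $H(y)=0$ by advancing the coordinate in which the tangent is largest. We run it, with a small constant step $h$ and an exact corrector, around a regular closed curve on which the largest coordinate changes transversally. For all but countably many such $h$, an iterate of the step map is expanding, and either almost every run is dense in the curve or no run is. Each case occurs for a positive proportion of the values of $1/h$. If a signed permutation symmetry carries each change of coordinate to the next, as on the circle, the proportion with no dense run is exactly

$$\frac12-\frac{6(\ln 2)^2}{\pi^2}=0.2079\ldots$$

We also find the sharp delay in changing coordinates which, under a similar transversality assumption, restores dense runs for every small $h$.

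AMS Subject Classifications: 65H20, 37E05, 37E10

Key Words: path following, local parametrization, expanding maps, rotation intervals

## SIGNIFICANCE AND EXPLANATION

A path following code may stop when a computed point lands near a target. On a closed curve a missed target comes round again, so one may expect the code to stop eventually, however fine the tolerance. We show that the elevator can circle forever without coming near the target, although every step converges and moves forward. Its choice of coordinate makes it chaotic, and yet often confines it to a family of thin arcs.

## §1. INTRODUCTION

Let $H:R^{n+1}\to R^n$ be $C^2$. Garcia and Li [2] follow a regular curve $y(p)$ in $H^{-1}(0)$ by moving along a unit vector $b$ with $b\cdot\dot y\ge\delta$, and returning by Newton's method in a hyperplane normal to $b$. The choice $b=\dot y$ is the Euler predictor. The choice $b=\pm e_i$, with $|\dot y_i|$ largest, is the elevator; see also the local parametrization of [8]. The method of [2] stops when a computed point is close to a prescribed one.

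We ask whether, on a closed curve and with a constant step $h$, the computed points come arbitrarily close to every point. On the unit circle the Euler method is a rotation by $\arcsin h$, so they do for all but countably many $h$. In a suitable parameter the elevator is also a translation, apart from a few corrections of size $O(h^2)$ per lap. But these corrections always stretch, and this changes the answer.

Section 2 proves expansion for transversal curves, which are defined there. Section 3 shows that on every such curve, dense and non-dense behavior both have positive proportion. Section 4 computes the proportion for symmetric curves. Section 5 treats delayed changes of coordinate.

The closest earlier work concerns interval maps. Palmer [7] and Glendinning [3] found the parameter regions in which $x\mapsto\beta x+\alpha \pmod 1$ is not transitive. Our locked windows are their nonlinear counterparts. Cui and Ding [1] excluded other renormalizations for piecewise linear Lorenz maps, and Lemma 4.3 is a quantitative nonlinear version of their dichotomy. We also use monotone envelopes as in [6], and the growth of cut intervals as in [9]. The maps in [1, 3, 7] have one discontinuity and linear branches. Ours are nonlinear, have any number of discontinuities, and have slope tending to 1. We have not found the expansion of the elevator, or the proportions obtained here, in the literature.

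## §2. THE ELEVATOR WITH A CONSTANT STEP

Let $\Gamma$ be an oriented compact component of $H^{-1}(0)$ on which $H'$ has rank $n$. Call $\Gamma$ *transversal* if $\max_i|\dot y_i|$ is attained by a single index except at finitely many *switch points*, at each of which it is attained by exactly two indices $i,i'$ and $|\dot y_i|-|\dot y_{i'}|$ has nonzero derivative. Switch points exist, since no coordinate is monotone around $\Gamma$.

From $y\in\Gamma$ the elevator predicts $y+h(\operatorname{sgn}\dot y_i)e_i$, where $i$ is the maximal index (the new one at a switch point). It then solves $H=0$ with the $i$th coordinate fixed. For small $h$, compactness and the Newton–Kantorovich theorem show that the corrector converges to the next point of $\Gamma$ on that hyperplane. We take this limit as the new point.

Parametrize $\Gamma$ by arc length $s$ in the maximum norm. Let $L$ be its length, and lift the switch points to $\cdots<a_j<a_{j+1}<\cdots$, with $a_{j+m}=a_j+L$. Let $g_j(u)$ be the increase of $s$ beyond $a_j$ while the old coordinate moves by $u$. Then $g_j$ is $C^2$, $g_j(0)=0$, $g_j'(0)=1$, and $c_j=g_j''(0)>0$ by transversality. The step map is

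$$f(s)=\begin{cases}s+h,& a_{j-1}\le s\le a_j-h,\\ a_j+g_j(s+h-a_j),& a_j-h\le s<a_j.\end{cases}\tag{2.1}$$

Derivatives are taken from the right. Constants $C$ and those in $O(\cdot)$ depend only on $\Gamma$. We have $1\le f'\le1+Ch$ and $\partial_hf=f'$. At $a_j$ the map jumps down by $w_j=g_j(h)-h$. Define a small $v_j>0$ by $f(a_j-v_j)=f(a_j)$. Then

$$v_j\le w_j,\qquad v_j\sim w_j\sim c_jh^2/2 .$$

Put $\gamma=(w_1+\cdots+w_m)/L$. On the unit circle, $\gamma\sim h^2$.

A *run* is a forward orbit of $f$. An *invariant set* is a nonempty finite union $E$ of arcs $[u,u')$ with $f(E)\subset E$; we identify it with its lift to $R$. A finite union of closed arcs that is invariant off the switch points yields one when its right endpoints are dropped. A *trap* is an invariant set other than $\Gamma$, and $h$ is *trapping* if a trap exists.

The *density* of a set $S$ of steps is $\lim_{X\to\infty}X^{-1}|\{t\le X:1/t\in S\}|$. Lower density is defined with $\liminf$. A *block* is the set of $h$ with $L/h\in N+\Omega$, where $N$ is a large integer and $\Omega\subset(0,1)$ is a fixed compact interval. It has length $\sim|\Omega|L/N^2$. On it $h,v_j,w_j,\gamma$ are constant up to factors $1+o(1)$.

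**Theorem 2.1.** *Let $\Gamma$ be transversal.*

*(i) For all but countably many small $h$, some iterate satisfies $\inf(f^k)'>1$. For these $h$, no run is dense if $h$ is trapping, and almost every run is dense otherwise.*

*(ii) For every $\eta>0$ there is an $R$ such that, if $\Omega$ contains no fraction of denominator at most $R$ and $N$ is large, then throughout the block*

$$|\log (f^k)'(s)-\gamma k|\le\eta(1+\gamma k)\quad\text{for all }s,k.\tag{2.2}$$

*Proof:* A run passes $a_j$ from exactly one point $a_j-h+h\xi_j$, with $0\le\xi_j<1$. There $\log f'=\log g_j'(h\xi_j)=c_jh\xi_j+o(h)$, and

$$\xi_{j+1}\equiv g_j(h\xi_j)/h-(a_{j+1}-a_j)/h\pmod 1.$$

If some $(a_{j+1}-a_j)/h$ is not an integer, then $\xi_j$ and $\xi_{j+1}$ cannot both be near 0. So each lap stretches by a factor bounded away from 1.

We use the following theorem of Li and Yorke [5], which rests on [4]. For a piecewise $C^2$ interval map with $\inf|T'|>1$, the limit set of almost every orbit is a finite union of nondegenerate closed intervals. Apply it to $f^k$ and the points $s,f(s),\dots,f^{k-1}(s)$. The limit set of almost every run then yields an invariant set, which is $\Gamma$ if there is no trap. If there is a trap, a dense run would enter it and stay there, which is absurd. This proves (i).

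For (ii), enclose the fractional part function between two trigonometric polynomials with means within $\eta'$ of $1/2$, and let $R$ bound their degrees. Choose $M$ so that their averages over $M$ steps of a rotation by any $\alpha\in\Omega$ are within $\eta'$ of their means. Since $\xi_{j+m}\equiv\xi_j-L/h+O(h)$, any $M$ consecutive laps contribute $Mh(\tfrac12+O(\eta'))\sum c_j$ to the logarithm of the derivative. They take $(1+o(1))ML/h$ steps. The remaining laps contribute $O(Mh)$. Take $\eta'$ small compared with $\eta$. ∎

Outside the countable set in (i), $h$ is non-trapping exactly when every arc with rational endpoints has an image meeting every other such arc. So the trapping steps form a Borel set. For $\eta\le1/2$, (2.2) gives

$$1/(f^k)'=e^{-\gamma k}+O(\eta)\quad\text{for all }k.\tag{2.3}$$

We collect some further tools. Since $f$ jumps only downward,

$$f([s,s'])\supset[f(s),f(s')]\quad\text{if } s<s' \text{ and } f(s)\le f(s').\tag{2.4}$$

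Let $f_-(s)=\inf_{t\ge s}f(t)$ and $f_+(s)=\sup_{t\le s}f(t)$. These maps are constant on the *plateaus* $[a_j-v_j,a_j]$ and $[a_j,a_j+w_j]$ respectively, and equal $f$ elsewhere. They are continuous and nondecreasing in $s$ and $h$, and $f_-^k\le f^k\le f_+^k$. In $k$ steps an orbit comes within $2h$ of a switch point $O(1+kh)$ times. Hence the chain rule gives, for $s\le s'$ and $h\le h'$ in a block,

$$0\le f^k_{\pm,h'}(s')-f^k_{\pm,h}(s)\le\Lambda_k\,\bigl(s'-s+k(h'-h)\bigr),\qquad \Lambda_k=e^{Ch(1+kh)}.\tag{2.5}$$

Also $(f^k)'\le\Lambda_k$. The rotation numbers $\rho_\pm=\lim f_\pm^k(s)/(kL)$ are continuous and nondecreasing in $h$, and $1/\rho_\pm=L/h+O(h)$. For a fraction $P/Q$ write

$$G=f^Q-PL,\qquad G_\pm=f_\pm^Q-PL.$$

We use the standard facts on monotone circle maps. If $G_\pm(s)\ge s$ at some point, then $\rho_\pm\ge P/Q$, and likewise with $\le$. Equality $\rho_\pm=P/Q$ holds exactly when $G_\pm$ has a fixed point. If $P/Q$ is reduced, a periodic orbit has $Q$ points modulo $L$, and the arcs between them are permuted cyclically.

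Finally, by the equidistribution of Farey fractions, for fixed $x>0$,

$$\#\{\text{reduced }Q/P\in N+\Omega:\ \gamma Q\le x\}\sim\frac{3|\Omega|x^2}{\pi^2\gamma^2N^2}.\tag{2.6}$$

## §3. BOTH BEHAVIORS OCCUR ON EVERY TRANSVERSAL CURVE

**Theorem 3.1.** *If $\Gamma$ is transversal, the trapping steps and the non-trapping steps each have positive lower density.*

Fix a block on which (2.2) holds with $\eta=1/2$. Let $w$ bound all $w_j$ from above and $v$ bound all $v_j$ from below on the block, with $v\asymp w\asymp h^2$. Choose an integer $T$ with $\gamma T\le C$ and $(f^T)'\ge2^{m+2}$. Then $\Lambda_{2T}\le C$.

Let $x_0$ be a small constant depending on $\Gamma$. Consider a reduced fraction with $\gamma Q\le x_0$ and with $Q/P$ in the middle third of $N+\Omega$. Then $\Lambda_Q=1+O(x_0)\le2$ and $Q/T=O(x_0)$. Let $[h_0,h_1]$ be the set where $\rho_-=P/Q$.

**Proposition 3.2.** *Every $h\in[h_0,h_0+v/T]$ is trapping and has $\rho_\pm=P/Q$.*

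*Proof:* First take $h=h_0$. By continuity from the left, $G_-\le\mathrm{id}$. Let $z$ be the right endpoint of a component of the fixed set of $G_-$. Its orbit meets some $[a_j-v_j,a_j)$, since otherwise $G_-'\ge1$ just to the right of $z$ and those points would be fixed. As $G_-\le\mathrm{id}$, the point met is $a_j-v_j$. Rename it $z$ and put $a=a_j$, so that $G_-(a)=z\le a-v$.

The longest arc between points of this orbit has length at least $L/Q\ge v/x_0$. It is mapped in turn onto all the others and loses at most $mw$ on the plateaus. So the orbit points are at least $v/x_0-mw$ apart.

Let $V=[a,a+(6m+1)w]$. By (2.5), $f_-^k(V)$ lies within $Cw$ of $f_-^k(z)$ for $0\le k<Q$. Hence each switch point, modulo $L$, is within $3w$ of at most one of these images. The points of $V$ whose first such approach is to a given switch point have measure at most $6w$, because the iterate concerned is monotone and has slope at least 1 on them. So some $s\in V$ stays farther than $3w$ from all switch points at times $0,\dots,Q-1$. Moreover,

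$$G_-(s)\le z+\Lambda_Q(s-a)\le s-v/2.$$

Now increase $h$ by at most $v/T$. By (2.5) the first $Q$ images of $s$ move by at most $v/2$, so they form an orbit of $f_+$ as well. Thus $G_+(s)\le s$, while $G_-(z)\ge z$. It follows that $\rho_\pm=P/Q$, and that the arcs $[f_-^k(z),f_+^k(s)]$, $0\le k<Q$, have an invariant union. Its length is at most $CQw=O(x_0)<L$. ∎

**Proposition 3.3.** *No $h\in(h_1,h_1+v/T]$ is trapping. For these $h$, $P/Q$ is the largest fraction of denominator at most $T$ that does not exceed $\rho_+$.*

*Proof:* At $h_1$ we have $G_-\ge\mathrm{id}$. Argue as above with the left endpoint of a component of the fixed set. This shows that $G_-$ fixes a switch point $z$. Let $z_k=f_{-,h_1}^k(z)$.

If $a_j>z_k$, then $z_k<a_j-v_j$, since otherwise $G_-(a_j)=z_k<a_j$. Hence

$$a_j\le G_-(a_j-v_j)\le z_k+\Lambda_Q(a_j-v_j-z_k).$$

So there is no switch point in $(z_k,z_k+D)$, where $D=v/(Cx_0)$.

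Now let $h_1<h\le h_1+v/T$. Then $\rho_->P/Q$, so $G-\mathrm{id}$ has a positive lower bound. Let $w\le\xi\le4w$ and $k\le2T$. By (2.5) and induction, $f_-^k(z+\xi)$ lies in $[z_k+w,z_k+D-w)$, where $f_-=f=f_+$. In particular,

$$G_+(z+\xi)=G(z+\xi)\le z+\xi+Cx_0w.\tag{3.1}$$

Suppose $P'/Q'>P/Q$ and $Q'\le T$. Put $P''=P+P'$ and $Q''=Q+Q'$. The switch point $z+P''L$ exceeds $z_{Q''}$, so

$$z+P''L\ge z_{Q''}+D>f_+^{Q''}(z+w)\ge f_+^{Q''}(z).$$

Therefore $\rho_+\le P''/Q''<P'/Q'$. This proves the second assertion. It also shows that $[\rho_-,\rho_+]$ contains no fraction of denominator at most $T$.

Let $E$ be invariant, and let $U\subset E$ be an interval with $|U|\le v/\Lambda_T$. Follow $U$ for $T$ steps, cutting each piece whenever it contains a switch point in its interior. All pieces have length at most $v$.

Suppose a piece is cut at $a$, and one of its descendants is cut at $a+P'L$ after $Q'\le T$ steps. Then $f^{Q'}(s)=a+P'L$ for some $s$ with $|s-a|\le v$. Since $f_-(a)\le f(s)\le f_+(a)$, we get

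$$f_-^{Q'}(a)\le a+P'L\le f_+^{Q'}(a).$$

This puts $P'/Q'$ in $[\rho_-,\rho_+]$, which is impossible. So each line of descent has at most $m$ cuts, and there are at most $2^m$ pieces. Thus $U$ contains a closed interval of length $2^{-m-1}|U|$ on which $f^T$ is continuous. Its image has length at least $2|U|$.

Repeat this construction, shortening the intervals to length $v/\Lambda_T$ when necessary. By compactness we obtain a point $s$ all of whose images lie in subintervals of $E$ of length $\kappa v$, where $\kappa=2^{-m-1}/\Lambda_T$.

Translate $s$ by a multiple of $L$ so that $s<z+2w$. The points $G^i(s)$ tend to infinity. By (3.1) and the monotonicity of $G_+$, the first to reach $z+2w$ is at most $z+3w$. Hence $E$ contains a subinterval of $[z+w,z+4w]$ of length $\kappa v$. For small $x_0$, (3.1) shows that this contains an interval $[t,G(t)]$.

Since $G$ commutes with $f$ and $G>\mathrm{id}$, (2.4) gives $[f^k(t),G(f^k(t))]\subset E$ for every $k$. So $E$ contains every $[G^i(t),G^{i+1}(t)]$, and $E=\Gamma$. ∎

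*Proof of Theorem 3.1.* In each proposition the step determines $P/Q$, so different fractions give disjoint windows. These lie in the block, since $L/h=Q/P+O(h)$ on them. By (2.6) there are $\asymp h^{-2}$ windows of each kind, each of length $v/T\asymp h^4$. The block has length $\asymp h^2$. ∎

## §4. THE PROPORTION OF TRAPS ON A SYMMETRIC CURVE

Call a transversal curve *symmetric* if some signed permutation of the coordinates, followed by a translation, maps it onto itself, preserves its orientation, and takes each switch point to the next. Every closed plane curve of positive curvature that is invariant under a quarter turn is symmetric. So are the curves $y_i=\phi(p-i\pi/(n+1))$ in $R^{n+1}$, where $\phi(p+\pi)=-\phi(p)$ and $\phi$ is $C^2$-close to the cosine.

**Theorem 4.1.** *If $\Gamma$ is transversal and symmetric, the trapping steps have density*

$$\frac6{\pi^2}\int_0^{\ln2}x\,\frac{2-e^x}{e^x-1}\,dx=\frac12-\frac{6(\ln2)^2}{\pi^2}.$$

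Here $f$ commutes with translation by $\ell=L/m$, and we take the switch points to be $\ell Z$. We apply §2 with $\ell$ in place of $L$ and one switch point per period. Invariant sets are still only assumed $L$-periodic. Write $w,v$ for the common values of $w_j,v_j$, so that $\gamma=w/\ell$.

Fix a small $x_0$, then $\eta$ small compared with $x_0$, and then a block on which (2.2) holds. Put $J=[h,h+w]$, and note that $f([-v,w])\subset J$.

For $h<t<h+w$, let $t_-<0<t_+$ be the nearby solutions of $f(t_\pm)=t$. Let $f_t$ be the continuous nondecreasing map obtained by making $f$ constant on each $[t_-,t_+]+j\ell$.

**Lemma 4.2.** *Suppose $f_t^Q(0)=P\ell$ with $P,Q$ coprime. Then $f$ has an orbit of period $Q$ modulo $\ell$ whose lift $\mathcal O$ misses $[t_-,t_+]$. Let $[z_-,z_+]$ be the cell, between consecutive points of $\mathcal O$, that contains 0, and let $K=[f(z_-),f(z_+)]$. Then $K,f(K),\dots,f^{Q-2}(K)$ are cells containing no switch point, and $f^{Q-1}$ maps $K$ homeomorphically onto $[z_-,z_+]+P\ell$, taking $t$ to $P\ell$.*

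*Proof:* The map $f_t^Q-P\ell$ is locally constant at each point of the orbit of 0. It lies below the identity between 0 and its next fixed point $z$, so it is not locally constant at $z$. Thus $z$ is not on the orbit of 0, modulo $\ell$. Being periodic, it never meets a plateau of $f_t$. The cells of its orbit are permuted cyclically by $f_t$, and $f_t=f$ on all of them except the translates of $[z_-,z_+]$. ∎

The images of $J$ grow until one contains a switch point. Say that $h$ has *type* $(P,Q)$ if this first happens for

$$f^{Q-1}(J)=P\ell+[A,B],\qquad A\le0\le B.$$

Put $x=\gamma Q$ and $\lambda=e^x$. The earlier images have length at least $w$ and contain no switch point. So their left endpoints miss the plateaus of $f_-$, and their right endpoints miss those of $f_+$. Therefore

$$A=G_-(0),\qquad B=G_+(0),\tag{4.1}$$

and $Q/P=\ell/h+O(h)$. For $x\le1$, the relation $\partial_hf=f'$ and (2.2) give

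$$B-A=(1+O(\eta))\,w\lambda,\qquad \frac{dA}{dh},\ \frac{dB}{dh}=(1+O(\eta))\frac{\lambda-1}{\gamma}.\tag{4.2}$$

For every type these derivatives are positive, so $AB=0$ for only countably many $h$. We discard those steps.

Let $t\in J$ satisfy $f^{Q-1}(t)=P\ell$. We have $t_+=t-h$ and $|t_-|\le h+w-t$. If an earlier image of $t$ lay in a plateau of $f_t$, the corresponding image of $J$ would therefore contain a switch point. So 0 has exact period $Q$ under $f_t$, the integers $P,Q$ are coprime, and Lemma 4.2 applies.

The map $f$ sends $[z_-,z_+]$ into the interval $K\cup J$, whose images at times $0,\dots,Q-2$ contain no switch point. Hence $G$ is continuous, with $G'\ge1$, on both $[z_-,0)$ and $[0,z_+]$. It fixes $z_\pm$, and

$$G(0-)=G(w)=B,\qquad G(0)=G(-v)=A.$$

By (2.3),

$$\frac{|z_-|}{|z_-|+B}=\frac1\lambda+O(\eta),\qquad\frac{z_+}{z_++|A|}=\frac1\lambda+O(\eta).\tag{4.3}$$

Call $h$ *locked* if $A\ge-v$ and $B\le w$. In that case $B-A\le2w$, so $\lambda\le2+O(\eta)$. The next lemma shows that nearly all trapping steps are locked.

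**Lemma 4.3.** *If $h$ is trapping and not locked, and $x\ge x_0$, then $\lambda\le2+O(\eta)$ and $\min(|A|,B)=O(\eta)w$.*

*Proof:* Suppose $B>w$; the case $A<-v$ is its mirror image. Then $B>z_+$. Indeed, otherwise $w<z_+$, and since $G-\mathrm{id}$ is nondecreasing on $[0,z_+]$, we would have $B=G(w)\le w$.

Let $E$ be a trap. We first show that the set $Z$ of points of $\mathcal O$ interior to $E$ is empty. Since $f$ permutes $\mathcal O$ modulo $L$, we have $f(Z)=Z$.

Suppose $z_-+j\ell\in Z$. As $x\ge x_0$, we have $G'>1$, so the $G^i$-image of any right neighborhood of $z_-$ contains $[z_-,B)$ for all large $i$. Taking $i$ divisible by $m$ gives $[z_-,B)+j\ell\subset E$. Thus the cell to the right of $z_-+j\ell$ lies in $E$, and its right endpoint lies in $Z$. Applying powers of $f$ and (2.4), we get the same conclusion for every point of $Z$. A nonempty $Z$ would therefore force $E=\Gamma$.

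Every open subinterval of $E$ grows until it contains a switch point. Let $I$ be a longest component of $E$ with a switch point in its interior. After translating $E$, we may take that point to be 0, and then $I\subset[z_-,z_+]$.

Let $I_-$ and $I_+$ be the open parts of $I$ on either side of 0. Let $k_\pm$ be the first times at which their images contain switch points. Then $k_\pm\ge Q$, and these images have length at most $|I|$. By (2.3),

$$1=\frac{|I_-|+|I_+|}{|I|}\le e^{-\gamma k_-}+e^{-\gamma k_+}+O(\eta).\tag{4.4}$$

In particular $\lambda\le2+O(\eta)$.

The open interval $G(I_-)$ has right endpoint $B>z_+$ and misses $\mathcal O$. So it lies in $V=(z_+,B)$. Let $r$ be the first time at which $f^r(V)$ contains a switch point. Then $k_-\ge Q+r$. The left endpoint of $f^r(V)$ belongs to $\mathcal O$, so its length is at least $|z_-|$. By (2.3) and (4.3),

$$e^{-\gamma r}\le\frac{B-z_+}{|z_-|}+O(\eta)=\lambda-1-\frac{z_+}{|z_-|}+O(\eta).$$

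Substituting in (4.4) gives

$$1\le1-\frac{z_+}{\lambda|z_-|}+O(\eta).$$

Hence $z_+=O(\eta)|z_-|$. Since $\eta$ is small compared with $\lambda-1$, (4.3) yields $|A|=O(\eta)B=O(\eta)w$. ∎

**Lemma 4.4.** *Let $Q/P$ be reduced and in $N+\Omega$, at distance at least $Ch$ from its endpoints. Suppose $x_0\le\gamma Q\le\ln2-x_0$. Then the trapping steps of type $(P,Q)$ contain an interval of length*

$$w\gamma\,\frac{2-\lambda+O(\eta)}{\lambda-1}.$$

*Proof:* Let $S$ be the open set of steps of this type with $A>-v$ and $B<w$.

Take $t=h+w/2$. By continuity there is an $h$ with $f_t^Q(0)=P\ell$, and it lies in the block. By Lemma 4.2, $G$ maps $[t_+,z_+]$ onto $[0,z_+]$, with slope below $2-x_0$. Hence

$$z_+>\frac{2-x_0}{1-x_0}\,t_+>w.$$

Likewise $|z_-|>v$, since $|t_-|\sim w/2$. Thus $J$ lies in the interior of $K$, and $h$ has type $(P,Q)$. As $G'>1$, we have $B=G(w)<w$ and $A=G(-v)>-v$. So $S$ is nonempty.

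Conversely, every $h\in S$ has $z_+>w$. Otherwise $G-\mathrm{id}$, being nondecreasing on $[0,w]$, would give $B\ge w$. Similarly $z_-<-v$. So $J$ is interior to $K$. The sets $f^k(J)+\ell Z$, $0\le k<Q$, have an invariant union, and it misses $\mathcal O$. Therefore $h$ is trapping.

Moreover, the images with $k\le Q-2$ stay at distance at least $v$ from the switch points. Hence the type persists at the endpoints of a component of $S$, where $A=-v$ or $B=w$. Both $A+v$ and $B-w$ increase with $h$. So $A=-v$ at the left endpoint and $B=w$ at the right. Between them $A$ increases by $w(2-\lambda+O(\eta))$, and (4.2) gives the length. ∎

*Proof of Theorem 4.1.* Let $\Phi$ be piecewise continuous on $(0,1]$, with $\Phi(x)=O(1/x)$. By (2.6) and $w=\gamma\ell$, sets of measure $w\gamma\,\Phi(\gamma Q)$, one for each type, have total measure

$$\Bigl(\frac6{\pi^2}\int x\,\Phi(x)\,dx+o(1)\Bigr)\times(\text{length of the block}).\tag{4.5}$$

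Lemma 4.4 now gives the required lower bound for the trapping proportion of the block, up to $O(x_0)$.

For the upper bound, only $x\le1$ matters. By (4.1), $A$ and $B$ agree on each type with functions that are nondecreasing in $h$ throughout the block. So by (4.2), the steps of one type for which $A$, or $B$, lies in a given interval of length $d$ have measure at most $(1+O(\eta))\,d\gamma/(\lambda-1)$.

There are three classes to count.

- For locked steps take $d=w\max(0,\,2-\lambda+O(\eta))$. They contribute at most the stated integral plus $O(\eta)$.
- For the steps of Lemma 4.3 take $d=O(\eta)w$. They contribute $O(\eta)$.
- For types with $x<x_0$ take $d=O(w)$. They contribute $O(x_0)$.

Finitely many admissible intervals $\Omega$ cover $(0,1)$ up to arbitrarily small measure. Letting $N\to\infty$ and then $\eta,x_0\to0$ proves that the density exists and equals the integral. Finally,

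$$\int_0^{\ln2}\Bigl(\frac{x}{e^x-1}-x\Bigr)dx=\mathrm{Li}_2(\tfrac12)-\frac{(\ln2)^2}2=\frac{\pi^2}{12}-(\ln2)^2.\qquad ∎$$

The trap in Lemma 4.4 occupies the fraction $(1+O(\eta))(e^x-1)$ of the length of $\Gamma$. So (4.5) also shows that, for more than 5% of the steps, some trap occupies less than a tenth of the curve. We have not proved that the density of trapping steps exists for curves without symmetry.

## §5. DELAYING THE CHANGE OF COORDINATE

The freedom to take a smaller tolerance $\delta$ in [2] provides a remedy. Fix $0<\theta<1$. The *delayed elevator* starts with a maximal index and keeps its index $i$ as long as $|\dot y_i|>\theta\|\dot y\|_\infty$. It then changes to the maximal index. Its tolerance is $\delta=\theta/\sqrt{n+1}$.

Call $\Gamma$ *$\theta$-transversal* if each ratio $|\dot y_i|/\|\dot y\|_\infty$ equals $\theta$ at only finitely many points, and at each of them the maximal index is unique and the ratio has nonzero derivative.

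**Theorem 5.1.** *If $\theta\le1/2$ and $\Gamma$ is $\theta$-transversal, then for every sufficiently small $h$ almost every run of the delayed elevator is dense. If $\theta>1/2$, then on the unit circle there is a set of steps of positive lower density for which no run is dense.*

*Proof:* Each change of index occurs just beyond one of finitely many threshold points. For small $h$, that point and the new index determine the next change. So the sequence of changes becomes periodic, and one period goes a whole number of times around $\Gamma$.

Parametrize this cover of $\Gamma$ by the distance moved in the current coordinate. The step map again has the form (2.1), now with $g_j'(0)=1/\theta$ and $g_j''>0$. Every lap stretches uniformly, so the dichotomy of Theorem 2.1(i) holds. The initial steps are piecewise diffeomorphisms and preserve null sets.

Let $\theta\le1/2$. Suppose an invariant set contains an interval $U\subset[a_{j-1},a_j)$ with $|U|\le h$. Its forward translates meet $[a_j-h,a_j)$ in at most two intervals, of total length $|U|$. The image of the longer one has length at least

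$$g_j(|U|/2)\ge|U|+c|U|^2,$$

where $c>0$ is fixed. So the invariant set eventually contains an interval of length $h$. The translates of that interval cover some $[a_j-h,a_j)$, whose image contains $[a_j,a_j+h)$. The translates of the latter cover $[a_j,a_{j+1})$. Continuing in this way, we see that there is no trap.

Now let $\theta>1/2$ and let $\Gamma$ be the circle. There are four threshold points, spaced by some $\ell$. We have $w\sim(1/\theta-1)h$ and $v\sim\theta w$. Put $u=h\{\ell/h\}$, where the braces denote the fractional part.

If $0<u<w$, then $J=[h,h+w]$ is translated onto $\ell-h+[-u,w-u]$, and then mapped onto $\ell+[-u,g(w-u)]$. For small $h$ this lies in $\ell+[-v,w]$ whenever $u/w$ is in a fixed compact subinterval of $(1-\theta,\theta)$. That condition holds for a set of steps of positive density. The images of $J+\ell Z$ then form a trap occupying the fraction $1/\theta-1+o(1)<1$ of the circle. ∎
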